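# Safe Partial Diagnosis from Normal Observations: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system can be diagnosed without a model by comparing its components with records of their normal behavior. For a fully observed acyclic system of $n$ deterministic components, each with at most $V$ possible inputs, Stern and Juba state that $\frac1\epsilon\ln\frac{nV}{\delta}$ random records suffice, with confidence $1-\delta$, to expose a faulty component with probability $1-\epsilon$. We show that this statement is false. We then prove, with a single union bound, that its conclusion holds with $\frac1\epsilon(nV\ln2+\ln\frac1\delta)$ records, and we give a worst-case lower bound of the same order for this method. If the faulty components are chosen independently of the system input, then $n$ can be replaced by their expected number $k$. Under this extra assumption, the original bound holds whenever $kV\le\log_2(nV)$.

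## 1 Introduction

Model-based diagnosis locates faults by comparing a system with a description of how it should behave [1]. Such a description is often missing, while records of the working system are plentiful. Stern and Juba [2] proposed a way to use these records: store the input-output pairs of every component, and blame a component only when it contradicts a stored pair. The method is *safe*, since it never blames a healthy component. Their main theorem says that, with high probability, it usually finds a fault after a number of observations logarithmic in $nV$. Here $n$ is the number of components and $V$ bounds the size of their input domains.

That theorem cannot be proved at its stated strength, because it is false. **Our first contribution** is a counterexample with two gates, in which the theorem promises a success rate of 90% and every training set gives less than 10%.

**Our second contribution** is a short proof of a corrected theorem. It keeps the original assumptions (acyclic topology, deterministic healthy behavior, finite domains, full observation, and independent inputs from one distribution) and the original conclusion. Only the sample size changes, from
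$$\frac1\epsilon\ln\frac{nV}{\delta}\qquad\text{to}\qquad\frac1\epsilon\ln\frac{2^{nV}}{\delta}.$$
The proof takes two paragraphs and uses no auxiliary lemma. For fixed $V$ the bound is linear in $n$, so it does establish the quasi-linear dependence announced in the introduction of [2]. For this method it is optimal up to a constant factor when $\epsilon\le1/4$, $\delta\le1/2$, and $n(V-1)\ge2$.

**Our third contribution** is a condition under which the original sample size is correct: the faulty set is independent of the system input, and its expected size $k$ satisfies $kV\le\log_2(nV)$. We also extend both upper bounds to partly observed systems of known topology, with subsystems in place of components.

## 2 Background: Diagnosis from Normal Observations

We use the setting of [2]. A system has $n$ components, connected in a directed acyclic graph. Each component reads system inputs and outputs of its predecessors, and has at most $V$ possible input vectors. A healthy component computes a fixed, unknown function of its input vector. A faulty one may output anything. Until Section 4 we assume *full probing*, meaning that all values are observed.

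Let $run(x)$ be the observation produced on system input $x$ when every component is healthy. An observation with system input $x$ is *abnormal* if it differs from $run(x)$. The training set is
$$\mathrm{OKs}=(run(x_1),\dots,run(x_m)),$$
where the $x_j$ are drawn independently from a distribution $D$. The learned model, called $SD_{FP}$ in [2], lists the inputs and outputs that each component had in OKs.

**Definition 1** (Surely Faulty [2]). *A component is* surely faulty *in an observation if some member of OKs shows it with the same input and a different output.*

Such a component is indeed faulty, because healthy behavior is deterministic.

The observation to be diagnosed, $obs$, is independent of OKs, and its system input $X$ has distribution $D$. Nothing else is assumed about it. Define
$$err=\Pr[\,obs\text{ is abnormal and no component is surely faulty}\mid\mathrm{OKs}\,].$$
In [2], $obs$ is always abnormal. Our upper bounds do not need this, and all our counterexamples satisfy it. Throughout, $\epsilon,\delta\in(0,1)$. The statement under study is the following.

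**Claim** ([2, Theorem 1]). *If $m\ge\frac1\epsilon\ln\frac{nV}{\delta}$, then $\Pr[err>\epsilon]\le\delta$.*

## 3 Statistical Analysis with Full Probing

### 3.1 A Counterexample

**Proposition 1.** *The Claim is false.*

*Proof.* Let two parity gates $c_1$ and $c_2$ read the same ten uniformly random bits. In $obs$, gate $c_1$ outputs the complement of the correct value and $c_2$ is healthy. Here $n=2$ and $V=1024$. For $\epsilon=\delta=0.1$, the Claim allows $m=100$, since $10\ln20480<100$.

Gate $c_2$ is never surely faulty, and $c_1$ is surely faulty only if $X\in\{x_1,\dots,x_{100}\}$. Thus $err\ge1-100/1024>0.9$ for every training set. □

The counterexample does not depend on how the two probabilities in the Claim are read. The success probability is also at most $100/1024$ if we average over training sets, or if we fix $obs$ and draw only the training set.

Nor could another safe method succeed here without prior knowledge of the gates. If $X$ is unseen, complement both truth tables at $X$. The resulting system explains the same data with $c_1$ healthy and $c_2$ faulty.

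The gap in [2] is in the last step of the proof. Its Lemma 1 correctly shows that, with high probability, *each* unseen component input has probability below $\epsilon$. The theorem needs the probability of meeting *some* unseen input to be at most $\epsilon$, and many rare inputs can together be common.

### 3.2 Arbitrary Faults

The remedy is to treat the unseen inputs as one set. A *pair* $(c,i)$ consists of a component and one of its possible inputs, so there are at most $nV$ pairs. An observation *uses* $(c,i)$ if $c$ receives $i$ in it. Let $U$ be the set of pairs used by no member of OKs. For a fixed set $A$ of pairs, let
$$p(A)=\Pr_{x\sim D}[\,run(x)\text{ uses a pair in }A\,].$$

**Theorem 1.** *With full probing, if $m\ge\frac1\epsilon\left(nV\ln2+\ln\frac1\delta\right)$, then $\Pr[err>\epsilon]\le\delta$.*

*Proof.* Suppose $obs$ is abnormal. Let $c$ be the first component, in a topological order, whose output differs between $obs$ and $run(X)$. It receives the same input $i$ in both, so its response in $obs$ is wrong. Unless $(c,i)\in U$, some normal observation shows the right response, and $c$ is surely faulty. Hence $err\le p(U)$.

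For a fixed set $A$, the event $U=A$ requires all $m$ normal observations to avoid $A$, so
$$\Pr[U=A]\le(1-p(A))^m\le e^{-mp(A)}.\tag{1}$$
Summing over the at most $2^{nV}$ sets $A$ with $p(A)>\epsilon$ gives $\Pr[err>\epsilon]\le2^{nV}e^{-m\epsilon}\le\delta$. □

For comparison, one can repair the argument of [2] by applying its Lemma 1 at threshold $\epsilon/(nV)$ and then taking a second union bound. That route has an extra step and needs $\frac{nV}{\epsilon}\ln\frac{nV}{\delta}$ observations.

### 3.3 Faults Independent of the Input

Theorem 1 lets the location of the faults depend on the system input. If it does not, then only the faulty components contribute to the sample size, even though the diagnostician does not know which they are.

**Definition 2** (Independent Fault Set). *A random set $F$ of components is an* independent fault set *if $F$, $X$, and OKs are mutually independent, and every component outside $F$ computes its healthy function in $obs$.*

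Any fixed set containing all the faulty components qualifies. The outputs of the members of $F$ may depend on $X$ in any way.

**Theorem 2.** *With full probing, suppose there is an independent fault set $F$ with $\mathbb E|F|\le k$. If $m\ge\frac1\epsilon\left(kV\ln2+\ln\frac1\delta\right)$, then $\Pr[err>\epsilon]\le\delta$.*

*Proof.* For a set $G$ of components, let $U_G=\{(c,i)\in U:c\in G\}$. The component $c$ in the previous proof responds wrongly, so it belongs to $F$. An abnormal observation can therefore be missed only if $run(X)$ uses a pair in $U_F$. By independence, $err\le\mathbb E_F\,p(U_F)$.

For fixed $G$, inequality (1) holds for $U_G$ by the same reasoning, and $U_G$ takes at most $2^{|G|V}$ values. Thus
$$\mathbb E_{\mathrm{OKs}}\,e^{mp(U_G)}=\sum_A\Pr[U_G=A]\,e^{mp(A)}\le2^{|G|V}.$$
Since $m\cdot err-kV\ln2\le\mathbb E_F[\,mp(U_F)-|F|V\ln2\,]$, Jensen's inequality gives
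$$\mathbb E_{\mathrm{OKs}}\,e^{m\cdot err-kV\ln2}\le\mathbb E_F\,\mathbb E_{\mathrm{OKs}}\,e^{mp(U_F)-|F|V\ln2}\le1.$$
By Markov's inequality, $\Pr[err>\epsilon]\le2^{kV}e^{-m\epsilon}\le\delta$. □

**Corollary 1.** *The Claim holds if there is an independent fault set of expected size at most $k$ and $kV\le\log_2(nV)$.*

*Proof.* In this case $kV\ln2+\ln\frac1\delta\le\ln\frac{nV}{\delta}$, so Theorem 2 applies. □

### 3.4 A Matching Lower Bound

We now show that the term $kV$ is necessary for this method, even for persistent stuck-at faults. Taking $k=n$ does the same for the term $nV$ in Theorem 1.

**Theorem 3.** *Let $1\le k\le n$ and $V\ge2$ be integers with $N=k(V-1)\ge2$. There is a fully probed system of $n$ components, each with $V$ possible inputs, and a fixed set of $k$ faulty components, with the following properties.*

*(a) For some $D$, every training set of size $m$ has $err\ge1-m/N$.*

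*(b) For every $\epsilon\le1/4$ there is a $D$ such that, for $\delta\le1/2$, the guarantee $\Pr[err>\epsilon]\le\delta$ requires*
$$m\ge\frac1\epsilon\max\left\{\frac{kV}{32},\ \frac14\ln\frac1\delta\right\}.$$

*Proof.* Give each component its own system input in $\{0,\dots,V-1\}$. A healthy component outputs 1 if its input is nonzero, and 0 otherwise. In $obs$, the first $k$ components are stuck at 0.

We support $D$ on the $N$ system inputs that give a nonzero value to one of these $k$ components and zero to all other components. On each such input, that one component responds wrongly and no other does. Its pair occurs under none of the other $N-1$ inputs. Hence $err$ is exactly the total probability of the system inputs absent from the training set.

For (a), take $D$ uniform on these $N$ inputs.

For (b), give one input probability $1-2\epsilon$. Call the others *rare*, and give each probability $2\epsilon/(N-1)$. Let $R$ be the number of rare draws in the training set, so that $\mathbb ER=2\epsilon m$. The event $err\le\epsilon$ requires $R\ge(N-1)/2$. If the guarantee holds, Markov's inequality gives
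$$\frac12\le\Pr\left[R\ge\frac{N-1}{2}\right]\le\frac{4\epsilon m}{N-1}.$$
Since $N-1\ge N/2\ge kV/4$, we obtain $m\ge kV/(32\epsilon)$.

Finally, $R=0$ implies $err>\epsilon$. Therefore $\delta\ge(1-2\epsilon)^m\ge e^{-4\epsilon m}$, where we used $1-t\ge e^{-2t}$ for $0\le t\le1/2$. This gives the second bound. □

Part (a) also shows that the condition in Corollary 1 has the right order. For $\epsilon=\delta=1/2$, the Claim allows $m=\lceil2\ln(2nV)\rceil$. If $k(V-1)\ge4\ln(2nV)+2$, then $m<N/2$, and every training set has $err>1/2$.

## 4 Partial Probing with a Known Topology

### 4.1 Observed Subsystems

Suppose now that the topology is known, and that we observe only the system inputs and $s$ of the component outputs. For each observed output $o$, we form a subsystem $S_o$ by the backward construction of [2, Section 4.1]. Start with the component that produces $o$. Whenever a member has an unobserved input, add the component that produces that input.

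All values entering $S_o$ from outside are observed, and together they form its input vector. Let $W$ bound the number of possible input vectors of each $S_o$. In the notation of [2], $s=|\mathrm{SysOuts}|$ and $W=V_{\mathcal S_{min}}$.

If all members of $S_o$ behave normally, then $o$ is a fixed function $g_o$ of this vector. Call $S_o$ *surely faulty* if some normal observation agrees with $obs$ on the input of $S_o$ and disagrees on $o$. Such a subsystem contains a faulty component. We define $err$ as before, with these subsystems in place of components.

### 4.2 Statistical Analysis

Theorem 2 of [2] is the Claim with $sW$ in place of $nV$. Proposition 1 refutes it too, since there each $S_o$ is a single gate. The same correction applies.

**Theorem 4.** *In the setting of Section 4.1, if $m\ge\frac1\epsilon\left(sW\ln2+\ln\frac1\delta\right)$, then $\Pr[err>\epsilon]\le\delta$. If $F$ is an independent fault set, then $s$ may be replaced by the expected size of $F'=\{o:S_o\cap F\ne\emptyset\}$.*

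*Proof.* Order the observed outputs by a topological order of the components that produce them. Every member of $S_o$ is the producer of $o$ or one of its ancestors. So every input of $S_o$ is a system input or an observed output earlier than $o$.

Suppose $obs$ is abnormal, and let $o$ be the first output at which it differs from $run(X)$. Then $S_o$ receives the same input $i$ in both, and the value of $o$ in $obs$ is not $g_o(i)$. Hence $S_o$ is surely faulty unless no normal observation gave it the input $i$. Moreover, some member of $S_o$ misbehaves, so $o\in F'$ when $F$ is given.

Define $U$ and $p$ using the pairs $(o,i)$, of which there are at most $W$ for each $o$. We have shown that $err\le p(U)$, and summing (1) over at most $2^{sW}$ sets proves the first assertion. For the second, $F'$ is a function of $F$, so independence gives $err\le\mathbb E_{F'}\,p(U_{F'})$. The two displays in the proof of Theorem 2 now apply with $F'$ and $W$ in place of $F$ and $V$. □

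Without probes, $W$ can be exponential in $n$, and this cost is real. Consider a tree of $n$ two-input parity gates on $n+1$ uniform bits, with only the root's output observed and the root inverted in $obs$. Its one subsystem is surely faulty only on previously seen system inputs, so $err\ge1-m/2^{n+1}$.

## 5 Numerical Examples

Table 1 evaluates the bounds for the example in [2]: fully probed two-input Boolean gates ($V=4$), with $\epsilon=\delta=0.1$.

| Number of normal observations | $n=100$ | $n=1000$ |
|---|---|---|
| Stated as sufficient in [2] | 83 | 106 |
| Necessary for arbitrary faults (Theorem 3(a)) | 270 | 2,700 |
| Sufficient for arbitrary faults (Theorem 1) | 2,796 | 27,749 |
| Sufficient for an independent fault set, $k=1$ (Theorem 2) | 51 | 51 |
| Sufficient for an independent fault set, $k=2$ (Theorem 2) | 79 | 79 |

Table 1: Sample sizes computed from the bounds.

The figures in [2] are thus valid for one or two faults placed independently of the input, but not in general. For 100 OR gates stuck at 0, under the distribution of Theorem 3(a), 83 observations give a success rate of at most $83/300$.

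## 6 Related Work

The diagnosis method and the subsystem construction are due to Stern and Juba [2]. So is the idea of examining an earliest misbehaving component. We know of no earlier correction of their bound.

The probabilistic tools used here are standard. The union bound in Theorem 1 is the Occam's razor argument of Blumer et al. [3]. Its closest earlier uses are in safe planning: Stern and Juba [4, Lemma 3] and Juba, Le, and Stern [5, Lemma 1] apply it to action models that are too conservative. We apply it to sets of unseen component inputs. The passage from an exponential moment through the inequalities of Jensen and Markov in Theorem 2 comes from PAC-Bayesian analysis [6; 7]. The distribution in Theorem 3(b), with one heavy point and many rare ones, follows Ehrenfeucht et al. [8]. A similar distribution is used for safe action models in [9].

For a single component, $p(U)$ is the *missing mass* of the sample. Its study goes back to Good [10], and finer bounds for it appear in [11; 12]. Lemma 1 of [2] instead controls the *largest* unseen probability, a quantity studied by Colombi et al. [13]. Proposition 1 rests on the difference between the two.

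## 7 Conclusion and Discussion

The logarithmic sample bound of [2] is false in general. Under the same assumptions, one union bound shows that $\frac1\epsilon(nV\ln2+\ln\frac1\delta)$ observations suffice, and this order is optimal for the method in the range of Theorem 3. We close with three remarks on the scope of these results.

**Faults That Are Not Always Visible.** If $obs$ is abnormal with probability $\alpha>0$, then the probability of a miss given an abnormal observation is $err/\alpha$. To make this at most $\epsilon$, apply the theorems with $\alpha\epsilon$. One cannot simply condition on abnormality first, because doing so may change the distribution of $X$ and make it depend on $F$.

**Complete Diagnoses.** As in [2], the guarantee is to find one faulty component or subsystem. A fault further downstream may receive an input that never occurs in a healthy run, in which case no number of normal observations makes it surely faulty.

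**Prior Knowledge.** Theorem 3 concerns the method of Definition 1. A method that knows a restricted class of healthy behaviors may infer responses to unseen inputs, and may therefore need fewer observations.
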